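\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\Tinf}{T_{inf}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bTh}{{\mathbf\Theta}}

\begin{document}
\title{Bandit Problems with General Side Observations:\\
Optimality up to the Sharp Factor $2e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bandit problem is studied in which a side observation is seen before each
pull and the unknown configuration lies in a finite set. Wang, Kulkarni, and
Poor gave an asymptotically optimal rule for two arms, assuming finitely many
values of the side observation, finite and positive information numbers, and a
saddle point. All of these assumptions are removed here. The optimal expected
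inferior sampling time may then be unbounded and yet $o(\log t)$, so that the
coefficient of $\log t$ no longer separates good rules from poor ones. A single
rule is constructed whose expected inferior sampling time is bounded whenever
that of some uniformly good rule is, has the optimal coefficient whenever the
optimal growth is logarithmic, and is otherwise asymptotically at most $2e$
times that of every uniformly good rule. The factor $2e$ is shown to be the best
possible, already for two Bernoulli arms and countably many side observations.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} bandit problem of Robbins \cite{Robbins} is the basic model
of the conflict between learning and control. In its parametric form, the
reward distributions of the arms are determined by an unknown configuration. A
rule is judged by its inferior sampling time $\Tinf(t)$, the number of rounds up
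to time $t$ in which it fails to pull a best arm. Lai and Robbins \cite{LR}
showed that a rule which does well in all configurations must in general let
$\Tinf(t)$ grow like $\log t$, and they found the best coefficient.

Woodroofe \cite{Woodroofe} added a side observation $X_t$, which is revealed
before the pull and affects the rewards. Wang, Kulkarni, and Poor \cite{WKP}
developed the corresponding asymptotic theory for two arms. Their main result,
the mixed case, gives one rule with two properties. Its expected inferior
sampling time is bounded if the best arm varies with $X_t$, and it meets a
$\log t$ lower bound otherwise. The result requires a finite parameter set,
finitely many values of $X_t$, finite and positive Kullback-Leibler (K-L)
numbers, and a saddle point. The companion paper \cite{WKP2} admits side
observations that are not independent and identically distributed (i.i.d.).

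The best coefficient of $\log t$ is known for many structured models. It is the
value of the optimization problem of \cite{ATA,GL}, and it is attained under
various regularity conditions in \cite{ATA,GL,CMP,DM,WF}. Bounded regret is
studied in \cite{LM}. For finite classes of Gaussian bandits, \cite{JZ} combines
bounded regret, where possible, with a constant multiple of the best
coefficient. Linear models with finitely many side observations are treated in
\cite{HLS}, where continuous side observations are named as an open direction.
For continuous covariates, minimax rates are given in \cite{GZ}, and the value
of waiting for an informative covariate is studied in \cite{CXFJJ} for best-arm
identification.

The asymptotic optimality results just mentioned have the form
$c\log t+o(\log t)$. If $X_t$ takes infinitely many values, some of them may be
arbitrarily informative. Then $c$ can vanish even though no uniformly good rule
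has a bounded inferior sampling time. A rule with $\sqrt{\log t}$ inferior pulls
and a rule with $\log\log t$ would both meet such a bound. We therefore ask for
a multiplicative guarantee against every uniformly good rule.

We assume only that the numbers of arms and of configurations are finite. The
results depend on whether the true configuration has a \emph{competitor}.
Roughly, this is another configuration that has different best arms and cannot
be detected by optimal play.
\begin{enumerate}
\item {\bf No Competitor:} Our rule has bounded expected inferior sampling time.
\item {\bf Bounded Information per Inferior Pull:} The same rule attains the
optimal coefficient of $\log t$. Together with the first case, this contains the
mixed-case achievability theorem of \cite{WKP}.
\item {\bf Unbounded Information per Inferior Pull:} The optimal growth is
unbounded and $o(\log t)$. The same rule is asymptotically within a factor
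$2e\approx5.44$ of every uniformly good rule.
\item {\bf Sharpness:} No smaller factor holds for all models. In particular, an
asymptotically optimal rule need not exist once $X_t$ takes infinitely many
values.
\end{enumerate}
The last two items are the main contribution, and we know of no earlier result
of this kind. The coefficient in the second item is that of \cite{ATA,GL},
written for the present model.

Several of our tools are borrowed. The change of measure goes back to \cite{LR}.
Testing an estimate by likelihood ratios follows \cite{ATA,GL,WKP}, and the
threshold $t(\log t)^2$ appears in \cite{WKP}. Pricing a restarted procedure by
its cost per success is familiar from \cite{LSZ}. The randomly shifted geometric
budgets, and the weighting argument showing that their factor $e$ is needed,
come from online bidding; see \cite{CKNY}.

Section~\ref{sec:form} sets up the model, and Section~\ref{sec:finite} recalls
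the theorem of \cite{WKP}. Section~\ref{sec:general} treats the first three
items and Section~\ref{sec:sharp} the fourth. The proofs are collected in the
appendices.

\section{General Formulation}\label{sec:form}
There are $k$ arms, a measurable space $\bX$, and a finite set $\bC$ of
configurations. Under $C\in\bC$, the vectors $(X_t,Y^1_t,\dots,Y^k_t)$ are
i.i.d., and $(X_t,Y^i_t)\in\bX\times\mathbb R$ has the law
\[
P_{C,i}(dx,dy)=G_C(dx)\,F_{C,i}(dy|x).
\]
Each $F_{C,i}(\cdot|x)$ has a finite mean. The player knows these families but
not the true configuration. Two configurations with the same $P_{C,i}$ for all
$i$ are identified. The model of \cite{WKP} has $k=2$, $\bC=\bTh^2$, and
$F_{C,i}=F_{\theta_i}$ for $C=(\theta_1,\theta_2)$.

A rule selects the arm $\phi_t$ from $X_t$, the past observations, and
independent randomization. It then observes $Y_t^{\phi_t}$. Let $\bar G$ and
$\bar F_i$ be the averages of $G_C$ and $F_{C,i}$ over $\bC$, and let $f_{C,i}$
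be the density of $P_{C,i}$ with respect to $\bar G(dx)\bar F_i(dy|x)$.
Table~\ref{tab:gloss} lists the remaining notation.

\begin{table}[h]
\caption{Glossary}\label{tab:gloss}
\centering
\begin{tabular}{ll}
\hline
Notation & Description\\
\hline
$M_C(x)$ & The set of arms $i$ for which $F_{C,i}(\cdot|x)$ has the largest mean.\\
$\Tinf(t)$ & $\sum_{\tau\le t}1\{\phi_\tau\notin M_C(X_\tau)\}$, where $C$ is the true configuration.\\
$\PP^\psi_C$, $\EE^\psi_C$ & Probability and expectation under $C$ and the rule $\psi$ (omitted when clear).\\
$L_C(t)$ & The likelihood $\prod_{\tau\le t}f_{C,\phi_\tau}(X_\tau,Y_\tau^{\phi_\tau})$.\\
$Z^{C'}(t)$ & The log likelihood ratio $\log(L_C(t)/L_{C'}(t))$ of the true $C$ against $C'$.\\
$I(P,Q)$ & The K-L number, with values in $[0,\infty]$.\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Uniformly Good Rules]
We call a rule uniformly good when $\EE_C\{\Tinf(t)\}=o(t^\alpha)$ for each
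$C\in\bC$ and each $\alpha>0$.
\end{definition}

\begin{definition}[Competitive Rules]
A rule $\phi$ is $R$-competitive if, for each $C\in\bC$ and each uniformly good
rule $\psi$,
\[
\EE^\phi_C\{\Tinf(t)\}\le(R+o(1))\,\EE^\psi_C\{\Tinf(t)\}+O(1)
\qquad\text{as }t\to\infty .
\]
\end{definition}
The rival $\psi$ may be tailored to $C$, and the error terms may depend on both.
The case $R=1$ is asymptotic optimality.

\section{Finitely Many Side Observations}\label{sec:finite}
Take $k=2$ and $\bC=\bTh^2$ with $\bTh$ finite, and let $G_C=G$ for all $C$.
Write $\mu_\theta(x)$ for the mean of $F_\theta(\cdot|x)$, and put
$I(\theta,\vartheta|x)=I(F_\theta(\cdot|x),F_\vartheta(\cdot|x))$. A
configuration is \emph{implicitly revealing} if each arm is best for some $x$.
If instead arm~2 is the only best arm at every $x$ under
$C=(\theta_1,\theta_2)$, put
\begin{equation}\label{eq:Kold}
\bar K_C=\min_{\theta:\,\exists x_0,\ \mu_\theta(x_0)>\mu_{\theta_2}(x_0)}\
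\max_x I(\theta_1,\theta|x),
\end{equation}
with $\min\emptyset=\infty$. The definition for arm~1 is symmetric.

\begin{theorem}[{\cite[Theorems 7 and 8]{WKP}}]\label{thm:old}
Let $\bX$ be finite, with $G(\{x\})>0$ and $0<I(\theta,\vartheta|x)<\infty$ for
all $x$ and $\theta\ne\vartheta$. If $C$ is not implicitly revealing, every
uniformly good rule has $\liminf_t\EE_C\{\Tinf(t)\}/\log t\ge1/\bar K_C$. Suppose
also that the minimum and the maximum in (\ref{eq:Kold}) can always be
interchanged. Then one rule attains this bound at all such $C$, and has bounded
$\EE_C\{\Tinf(t)\}$ at all implicitly revealing $C$.
\end{theorem}

The reason is that the player must collect about $\log t$ units of log
likelihood against each $\theta$ in (\ref{eq:Kold}). When $\bX$ is finite, the
most informative $x$ recurs quickly and serves every horizon equally well. When
$\bX$ is infinite, more informative values may keep appearing, and different
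horizons may call for different values. Our proofs do not use
Theorem~\ref{thm:old}.

\section{General Case}\label{sec:general}
\subsection{Formulation}
We return to the model of Section~\ref{sec:form} and add no regularity
conditions. Fix $C$, and let $C'\ne C$.
\begin{itemize}
\item $C'$ is \emph{hidden} from $C$ if $G_{C'}=G_C$ and, for almost every $x$,
$F_{C',i}(\cdot|x)=F_{C,i}(\cdot|x)$ for all $i\in M_C(x)$.
\item $C'$ is \emph{harmless} for $C$ if it is hidden and
$M_C(x)\subseteq M_{C'}(x)$ for almost every $x$.
\item $C'$ is a \emph{competitor} of $C$ if it is hidden, is not harmless, and
$P_{C,i}\ll P_{C',i}$ for all $i$.
\end{itemize}
For hidden $C'$, the process $Z^{C'}$ moves only at inferior pulls. Let $B(C)$
be the set of competitors. When it is nonempty, we define two measures of
difficulty.

A \emph{design} $w$ pulls arm $i$ with probability $w(i|x)$ on seeing $x$. The
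uniform design has $w(i|x)=1/k$. Put
\[
p(w)=\int\sum_{i\notin M_C(x)}w(i|x)\,G_C(dx),\qquad
I(w,C')=\int\sum_iw(i|x)\,I\big(F_{C,i}(\cdot|x),F_{C',i}(\cdot|x)\big)\,G_C(dx).
\]
The first measure is the information available per inferior pull,
\begin{equation}\label{eq:K}
K_C=\sup_{w:\,p(w)>0}\ \min_{C'\in B(C)}\frac{I(w,C')}{p(w)}\in(0,\infty].
\end{equation}

For the second, let $z(t)=\min_{C'\in B(C)}Z^{C'}(t)$. A run of a rule
\emph{keeps pace until $t$} if
\begin{equation}\label{eq:pace}
z(\tau)\ge\tfrac23\log\tau-c\qquad\text{for }1\le\tau\le t .
\end{equation}
Here $c\ge0$ is fixed so that the uniform design keeps pace forever with
positive probability under $C$. Such a $c$ exists by Lemma~\ref{lem:walk} in
Appendix~\ref{app:tools}. Define
\begin{equation}\label{eq:W}
W_C(t)=\inf_\psi\frac{1+\EE^\psi_C\{\Tinf(t)\}}
{\PP^\psi_C(\text{the run keeps pace until }t)} .
\end{equation}
The infimum is over all rules, uniformly good or not. Thus $W_C(t)$ is the value
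of a finite-horizon control problem in which both $C$ and $t$ are known. It is
finite, nondecreasing in $t$, and at least $1$.

Examples:
\begin{itemize}
\item In the setting of Theorem~\ref{thm:old}, an implicitly revealing $C$ has
no competitor. If arm~2 is always the only best arm, the competitors are the
pairs $(\theta,\theta_2)$ with $\theta$ as in (\ref{eq:Kold}). Then
$K_C=\max_\nu\min_\theta\sum_x\nu(x)I(\theta_1,\theta|x)$, where $\nu$ ranges
over the distributions on $\bX$. Hence $K_C\le\bar K_C$, with equality under the
saddle point condition.
\item Let $F_\theta(\cdot|x)=\mathcal N(\theta^2-\theta x,1)$, the family used in
\cite{WKP} to illustrate the mixed case. Take $\bTh=\{0.1,0.2,0.3,0.9\}$, and let
$G$ have a positive density on $[1,\infty)$. The pair $(0.2,0.9)$ has no
competitor. The pair $C=(0.3,0.2)$ has the competitors $(0.1,0.2)$ and
$(0.9,0.2)$. Both K-L numbers grow like $x^2$, so $K_C=\infty$.
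\end{itemize}

\subsection{Lower Bound}
\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose $B(C)\neq\emptyset$. Then $W_C(t)\to\infty$, and every uniformly good
rule satisfies
\[
\liminf_{t\to\infty}\frac{\EE_C\{\Tinf(t)\}}{\log t}\ge\frac1{K_C}
\qquad\text{and}\qquad
\liminf_{t\to\infty}\frac{\EE_C\{\Tinf(t)\}}{W_C(t)}\ge1 .
\]
\end{theorem}
Note: the first bound says nothing when $K_C=\infty$, while the second always
forces unbounded growth. The proof is in Appendix~\ref{app:lower}.

\subsection{Scheme Achieving the Lower Bound Within the Factor $2e$}
To each $C$ we attach a \emph{script} $\pi_C$. This is a rule that presumes $C$
to be true and gathers evidence against $B(C)$. It has its own clock and sees
only the rounds given to it.
\begin{itemize}
\item If $B(C)=\emptyset$, the script always pulls an arm in $M_C(X_t)$.
\item If $B(C)\ne\emptyset$ and $K_C<\infty$, the script uses nearly optimal
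designs for (\ref{eq:K}) at a sparse deterministic set of steps. It is specified
in Lemma~\ref{lem:sched}, with $K=K_C$.
\item If $B(C)\ne\emptyset$ and $K_C=\infty$, the script runs two independent
copies of the following procedure, one on odd steps and one on even steps.
\end{itemize}

\emph{Restart procedure.} For each $t$, fix a rule $\psi_t$ whose ratio in
(\ref{eq:W}) is at most $W_C(t)+1$. Draw $U$ uniformly from $[0,1)$, and set
\[
b_j=W_C(1)\,e^{j+U},\qquad t_j=\max\{t:W_C(t)\le b_j\},\qquad j=0,1,\dots
\]
Each $t_j$ is finite by Theorem~\ref{thm:lower}. Stage $j$ consists of fresh runs
of $\psi_{t_j}$, each with its own clock and its own likelihood ratios. A run is
abandoned at the first step at which it violates (\ref{eq:pace}). The stage ends,
and stage $j+1$ begins, when a run has kept pace until $t_j$.

Algorithm~\ref{alg} decides which script to advance. Unless stated otherwise, all
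of its thresholds $h_C$ equal
\[
h(r)=\log(r+3)+2\log\log(r+3),\qquad\text{so that}\quad
\sum_{r\ge0}e^{-h(r)}<\infty .
\]

\begin{algorithm}[h]
\caption{The allocation rule}\label{alg}
{\bf Variables:} Each $C$ has two counters $r_C$ and $n_C$, initially zero. The
likelihoods $L_C$ use all rounds so far. Call $C$ \emph{certified} if
\[
L_C>(1+n_C)^2L_{C'}\ \text{ for all $C'$ harmless for $C$},\qquad
L_C>e^{h_C(r_C)}L_{C'}\ \text{ for all other }C'\ne C .
\]
At most one configuration is certified at a time.
\begin{algorithmic}[1]
\LOOP
\IF{some $C$ is certified}
\STATE In the next round, pull a uniformly random arm of $M_C(X)$.
\STATE In the round after it, perform one step of $\pi_C$.
\STATE Add $1$ to $r_C$. If that step pulled an arm outside $M_C(X)$, add $1$ to $n_C$.
\ELSE
\STATE In the next round, use the uniform design (a \emph{forced} round).
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

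\begin{theorem}[Asymptotic Tightness]\label{thm:main}
Algorithm~\ref{alg} satisfies the following for every $C\in\bC$.
\begin{enumerate}
\item If $B(C)=\emptyset$, then $\sup_t\EE_C\{\Tinf(t)\}<\infty$.
\item If $B(C)\ne\emptyset$ and $K_C<\infty$, then
$\EE_C\{\Tinf(t)\}=(1+o(1))(\log t)/K_C$.
\item If $B(C)\ne\emptyset$ and $K_C=\infty$, then
$\EE_C\{\Tinf(t)\}\le(2e+o(1))W_C(t)$, and $W_C(t)=o(\log t)$.
\end{enumerate}
The rule is therefore uniformly good and $2e$-competitive. It is $1$-competitive
in every model in which the third case does not occur.
\end{theorem}

Note 1: under the hypotheses of Theorem~\ref{thm:old} only the first two cases
occur, and the achievability statement of that theorem follows.

Note 2: the factor $e$ pays for serving all horizons with rules built for one
horizon each. One restart procedure collects about $\frac23\log t$ units of
evidence, and the second copy raises this above $h(t)$. The next section shows
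that both losses are unavoidable.

The analysis of the scheme is in Appendix~\ref{app:main}.

\section{The Factor $2e$ Cannot Be Reduced}\label{sec:sharp}
\subsection{Formulation}
Fix $J\ge3$. Let $k=2$, $\bTh=\{0,1,\dots,J\}$, and $\bC=\bTh^2$. Order the pairs
$(m,j)$, with $m\ge1$ and $2\le j\le J$, lexicographically. Attach levels
$s_{m,j}$ to them so that $s_{1,2}=16$ and each level is the fourth power of the
preceding one.

For each pair, $\bX$ contains a \emph{common} value $x_{m,j}$ and a \emph{rare}
value $x'_{m,j}$. The law $G$ is the same in all configurations. It gives mass
$\exp(-s_{m,j}-2\sqrt{s_{m,j}})$ to $x'_{m,j}$, and it divides the remaining mass
among the $x_{m,j}$ in proportion to $2^{-m}$.

Rewards are $0$ or $1$, and we call the reward $0$ a \emph{hit}. At $x$, the hit
probability is $p(x)$ under the parameter $0$, is $p(x)e^{-1/2}$ under the
parameter $1$, and is $p(x)e^{-v_l(x)}$ under a parameter $l\ge2$. Here
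\begin{align*}
p(x_{m,j})&=\frac1{j\,m!}, & v_l(x_{m,j})&=l+s_{m,\min(l,j)},\\
p(x'_{m,j})&=\frac12, & v_l(x'_{m,j})&=l+s_{m,J}\,1\{l=j\}.
\end{align*}
These probabilities are distinct at each $x$, so
$0<I(\theta,\vartheta|x)<\infty$ whenever $\theta\ne\vartheta$. Under
$C_0=(0,1)$, arm~2 is always the only best arm. The competitors of $C_0$ are the
pairs $(l,1)$ with $2\le l\le J$.

\subsection{Lower Bound}
\begin{theorem}[Sharpness]\label{thm:sharp}
Let $H_n=\sum_{j\le n}1/j$. If a rule is $R$-competitive in this model, then
\[
R\ge2e\,\frac{H_J-1}{H_{J-1}+1}.
\]
Hence, for each $R<2e$, there is a two-armed model with finite $\bTh$, countable
$\bX$, and Bernoulli rewards in which no rule is $R$-competitive.
\end{theorem}

To see why, consider a time at which $\log t$ slightly exceeds $s_{m,j}$. A
uniformly good rival can afford to be $o(\log t)$ short of evidence, so one hit
at $x_{m,j}$ is enough for it. The rare values take care of the competitors with
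$l<j$. A competitive rule cannot afford this shortfall, because it must also do
well under $(j,1)$. It needs two hits among $x_{m,j},\dots,x_{m,J}$. Meeting this
demand for all $j$ costs a further factor close to $e$. The proof is in
Appendix~\ref{app:sharp}.

Note: the finiteness of $\bC$ cannot simply be dropped from
Theorem~\ref{thm:main}. Let $G(\{x\})=2^{-x}$ on the positive integers, and let
rewards be Bernoulli. Arm~2 always has mean $1/2$. Under $C_m$, $m\ge0$, arm~1
has mean $3/4$ at $x=m$ and mean $1/4$ elsewhere. Apply (\ref{eq:mean}) below to
each pair $C_0,C_m$. It shows that, under $C_0$, a uniformly good rule makes on
average at least $(\gamma-o(1))\log t$ inferior pulls at each $x$, with
$\gamma>0$ independent of $x$. So $\EE_{C_0}\{\Tinf(t)\}/\log t\to\infty$. Now
let a rival pull arm~2 at $x$ until a time $\tau_x$, and afterwards run a
separate copy of UCB1 at $x$. With gap $\Delta$, UCB1 makes on average at most
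$8\Delta^{-2}\log t+1+\pi^2/3$ inferior pulls in $t$ plays \cite{ACF}. Under each
$C_m$ the rival therefore makes $O(1+\#\{x:\tau_x\le t\}\log t)$ inferior pulls
on average. The count $\#\{x:\tau_x\le t\}$ can diverge as slowly as we please,
so no rule is $R$-competitive for any finite $R$.

\section{Conclusion}
For finitely many configurations, the mixed-case theorem extends to arbitrary
i.i.d.\ side observations and arbitrary reward laws with finite means. The
bounded and logarithmic cases carry over with no loss. In the remaining case
exact optimality can fail, and the best factor valid for all models is $2e$.
Table~\ref{tab:sum} collects the results. The scheme uses the known laws $G_C$
and near-minimizers of (\ref{eq:W}), and we make no claim about its
computational cost. We have not determined the best factor for a fixed number of
configurations, and we have not treated regret weighted by the gaps.

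\begin{table}[h]
\caption{Summary of the Results for $\EE_C\{\Tinf(t)\}$}\label{tab:sum}
\centering
\begin{tabular}{llll}
\hline
Characterization & Every uniformly good rule & Algorithm~\ref{alg} & Best factor over all models\\
\hline
$B(C)=\emptyset$ & --- & $O(1)$ & ---\\
$B(C)\ne\emptyset$, $K_C<\infty$ & $\ge(1-o(1))(\log t)/K_C$ & $(1+o(1))(\log t)/K_C$ & $1$\\
$B(C)\ne\emptyset$, $K_C=\infty$ & $\ge(1-o(1))W_C(t)\to\infty$ & $\le(2e+o(1))W_C(t)=o(\log t)$ & $2e$\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Ville's Inequality and Likelihood Ratio Walks}\label{app:tools}
Throughout the appendices, $\PP$ and $\EE$ refer to the true configuration $C$,
and $W=W_C$.

Ville's inequality \cite{Ville} states that a nonnegative supermartingale
starting at $1$ ever exceeds $e^a$ with probability at most $e^{-a}$. For any
rule and any $C'\ne C$, the process $Z^{C'}$ takes values in $(-\infty,\infty]$,
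and $e^{-Z^{C'}}$ is such a supermartingale. The same holds for the log
likelihood ratio accumulated after a finite stopping time $\sigma$. Therefore
\begin{equation}\label{eq:ville}
\PP(\text{the log likelihood ratio accumulated after $\sigma$ ever falls below }-a)\le e^{-a}.
\end{equation}
In particular, $\inf_tZ^{C'}(t)$ is integrable.

\begin{lemma}\label{lem:walk}
Fix a design under which the law of one round differs between $C$ and $C'$. Let
$S(m)$ be the log likelihood ratio of $m$ rounds of this design. Then
$\EE S(1)\in(0,\infty]$, and $\sup_{m\ge0}(\gamma m-S(m))$ is integrable for each
$0<\gamma<\EE S(1)$.
\end{lemma}
\begin{IEEEproof}
The number $\EE S(1)$ is the K-L number of two distinct laws, so it is positive.
Put $\xi=S(1)-\gamma$, so that $\EE e^{-\xi}<\infty$. As $\lambda\downarrow0$,
$(1-e^{-\lambda\xi})/\lambda$ increases to $\xi$. By monotone convergence,
$\EE e^{-\lambda\xi}\le1$ for some $\lambda>0$. Ville's inequality for
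$e^{\lambda(\gamma m-S(m))}$ shows that the supremum has an exponential tail.
\end{IEEEproof}

The lemma applies to the uniform design for every $C'\ne C$. If $C'$ is not
hidden from $C$, it also applies to the design that is uniform on $M_C(x)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{lemma}\label{lem:com}
Let $C'\in B(C)$. There is a constant $\kappa$ such that, for every rule, every
$t\ge1$, and every $a$,
\[
\PP\big(Z^{C'}(t)\le\log t-a\big)\le
\kappa\left(\frac{1+\EE\Tinf(t)}t+e^{-a}\,\EE_{C'}\Tinf(t)\right).
\]
If the rule is uniformly good, then $\liminf_tZ^{C'}(t)/\log t\ge1$ almost
surely.
\end{lemma}
\begin{IEEEproof}
For almost every $x$, the arms in $M_C(x)$ have equal means under $C'$. Since
$C'$ is not harmless, the set $D=\{x:M_C(x)\cap M_{C'}(x)=\emptyset\}$ has mass
$g=G_C(D)>0$.

Let $A$ be the event that at least $gt/2$ of the first $t$ rounds have
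$X_\tau\in D$ and $\phi_\tau\in M_C(X_\tau)$. These pulls are inferior under
$C'$, so
\[
\PP\big(A,\ Z^{C'}(t)\le\log t-a\big)\le te^{-a}\,\PP_{C'}(A)
\le\frac2g\,e^{-a}\,\EE_{C'}\Tinf(t).
\]
If $A$ fails, then either fewer than $3gt/4$ side observations lie in $D$, or at
least $gt/4$ pulls are inferior under $C$. The inequalities of Chebyshev and
Markov now give the first claim.

For a uniformly good rule, take $a=\epsilon\log t$ with $0<\epsilon<1$. The bound
is then at most $t^{-\epsilon+o(1)}$. By (\ref{eq:ville}),
\[
\PP\Big(\inf_{u\ge t}Z^{C'}(u)<(1-2\epsilon)\log t\Big)\le t^{-\epsilon+o(1)} .
\]
Apply the Borel-Cantelli lemma along $t=2^m$, and let $\epsilon\downarrow0$.
\end{IEEEproof}

\begin{lemma}\label{lem:W}
We have $W(t)\to\infty$. If a rule $\psi$ has $\liminf_tz(t)/\log t\ge1$ almost
surely, then $W(t)\le(1+o(1))\EE^\psi\Tinf(t)$.
\end{lemma}
\begin{IEEEproof}
Fix $C'\in B(C)$, and put
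\[
Q(u)=\sum_{\tau\le u}\sum_{i=1}^k
\left|\log\frac{f_{C,i}(X_\tau,Y^i_\tau)}{f_{C',i}(X_\tau,Y^i_\tau)}\right| .
\]
This is almost surely finite, because $P_{C,i}\ll P_{C',i}$. Let $u_0=0$, and let
$u_l$ be the least integer $u>u_{l-1}$ with $\frac23\log u-c>Q(u_{l-1})$. These
random times are finite and do not depend on the rule.

A run that keeps pace until $u_l$ makes an inferior pull in $(u_{l-1},u_l]$.
Otherwise $Z^{C'}(u_l)=Z^{C'}(u_{l-1})\le Q(u_{l-1})$, which violates
(\ref{eq:pace}). Suppose that some rule has ratio at most $b$ in (\ref{eq:W}). It
keeps pace until $t$ with probability at least $1/b$. So, for every $l$,
\[
b\ge\EE\Tinf(t)\ge l\,\big(1/b-\PP(u_l>t)\big).
\]
With $l>2b^2$ fixed, this fails for all large $t$. Hence $W(t)\to\infty$.

Now let $0<\delta<1$. Choose $c'$ such that, with probability at least
$1-\delta$, the rule $\psi$ has $z(\tau)\ge\frac23\log\tau-c'$ for all $\tau$.
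Let $A$ be the event that the uniform design keeps pace until $r$ and ends with
$z(r)\ge c'+\frac23\log(r+1)$. By Lemma~\ref{lem:walk} and the choice of $c$, we
can fix $r$ so that $\alpha=\PP(A)>0$.

Consider the rule that uses the uniform design for $r$ rounds, then runs $\psi$
afresh if $A$ has occurred, and pulls only best arms if it has not. Since
$(r+1)\tau\ge r+\tau$, this rule keeps pace forever with probability at least
$\alpha(1-\delta)$. Thus
\[
W(t)\le\frac{1+r+\alpha\,\EE^\psi\Tinf(t)}{\alpha(1-\delta)} .
\]
The claim follows because $W(t)\to\infty$ and $\delta$ is arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The statements about $W$ follow from Lemmas~\ref{lem:com} and~\ref{lem:W}. Since
$\inf_tZ^{C'}(t)$ is integrable, Lemma~\ref{lem:com} and Fatou's lemma give
\begin{equation}\label{eq:mean}
\EE Z^{C'}(t)\ge(1-o(1))\log t,\qquad C'\in B(C).
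\end{equation}
Let $w(i|x)=t^{-1}\sum_{\tau\le t}\PP(\phi_\tau=i\,|\,X_\tau=x)$. Then
$\EE Z^{C'}(t)=t\,I(w,C')$ and $\EE\Tinf(t)=t\,p(w)$. When $K_C<\infty$, the
definition (\ref{eq:K}) gives $K_C\,\EE\Tinf(t)\ge(1-o(1))\log t$. When
$K_C=\infty$, the first bound is trivial.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Run a script $\pi_C$ by itself under $C$. Let $n(t)$ be the number of inferior
pulls in its first $t$ steps, and let $N_C(t)=\EE n(t)$. We call the script
\emph{$h_C$-safe} if $B(C)=\emptyset$, or if
\[
\EE\sup_{r\ge0}\big(h_C(r)-z(r)\big)<\infty .
\]
We first bound the cost of Algorithm~\ref{alg} by that of its scripts. General
thresholds are allowed here because they are needed in Appendix~\ref{app:sharp}.

\begin{lemma}\label{lem:wrap}
Suppose that, for every $C$, we have $0\le h_C(r)=O(\log(r+2))$ and $\pi_C$ is
$h_C$-safe. Then Algorithm~\ref{alg} satisfies, for every $C$,
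\[
\EE_C\Tinf(t)\le N_C(t)+O\big(\log(2+N_C(t))\big)
+2\sum_{C'\ne C}\sum_{r=0}^{t-1}e^{-h_{C'}(r)} .
\]
\end{lemma}
\begin{IEEEproof}
The purpose of each round is fixed before its side observation is seen. We may
therefore generate the data from independent infinite streams, all governed by
$C$. One stream serves the forced rounds. Each configuration has one stream for
its best-arm rounds and one for its script. Then $Z^{C'}$ is the sum of the log
likelihood ratios of the parts of these streams used so far.

\emph{Rounds of $C$.} Up to time $t$, these contain at most $n(t)$ inferior
pulls.

\emph{Rounds of $C'\ne C$.} Suppose first that $C$ is not harmless for $C'$. The
$(r+1)$-th pair of rounds is given to $C'$ only if $L_{C'}/L_C$ at some time
exceeds $e^{h_{C'}(r)}$. This has probability at most $e^{-h_{C'}(r)}$, which
accounts for the double sum.

Suppose instead that $C$ is harmless for $C'$. Then $M_{C'}(x)\subseteq M_C(x)$
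almost everywhere, so $n_{C'}$ counts every inferior pull in these rounds. This
counter exceeds $m$ only if $L_{C'}/L_C$ at some time exceeds $(1+m)^2$. Its
final value thus has mean at most $\sum_{m\ge0}(1+m)^{-2}$.

\emph{Forced rounds.} Before each forced round, $C$ fails its test against some
$C'$. Fix $C'$, and let $S(m)$ be the log likelihood ratio of the first $m$
forced rounds. We bound the number of $m$ for which this failure occurs just
before the $(m+1)$-th forced round, within the first $t$ rounds.

If $P_{C,i}\not\ll P_{C',i}$ for some $i$, each forced round makes $L_{C'}=0$
with a fixed positive probability. The test never fails afterwards, so the
number in question has finite mean.

Otherwise $C'$ is a competitor, is harmless, or is not hidden. By
(\ref{eq:ville}), the log likelihood ratio of each stream has an integrable
infimum. If $C'$ is a competitor, then by safety the script stream of $C$
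contributes at least $h_C(r_C)$ minus an integrable variable. If $C'$ is not
hidden, the best-arm stream of $C$ does so, by Lemma~\ref{lem:walk}. If $C'$ is
harmless, the threshold for $Z^{C'}$ is at most $2\log(1+n(t))$. In all three
cases, failure implies
\[
S(m)\le D+2\log(1+n(t)),
\]
where $D$ is integrable and does not depend on $m$ or $t$. By
Lemma~\ref{lem:walk}, $S(m)\ge\gamma m-D'$ for some $\gamma>0$ and some
integrable $D'$. Hence $m\le\gamma^{-1}(D+D'+2\log(1+n(t)))$. Jensen's inequality
completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:sched}
Let $B(C)\ne\emptyset$, and let $K$ be finite with $0<K\le K_C$. There is an
$h$-safe script with $N_C(t)=(1+o(1))(\log t)/K$. Consequently $W(t)=O(\log t)$,
and $W(t)=o(\log t)$ if $K_C=\infty$.
\end{lemma}
\begin{IEEEproof}
For $j\ge1$, put $K_j=Kj/(j+1)$. Choose a design $w_j$ with
$0<\gamma_j<\min_{C'\in B(C)}I(w_j,C')$, where $\gamma_j=K_j\,p(w_j)$. Let
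$S_j^{C'}(m)$ be the log likelihood ratio of the first $m$ rounds of an infinite
stream that uses $w_j$, and put
\[
D_j=\max_{C'\in B(C)}\sup_{m\ge0}\big(\gamma_jm-S^{C'}_j(m)\big).
\]
By Lemma~\ref{lem:walk}, there is $c_j\ge0$ with $\EE(D_j-c_j)^+\le2^{-j}$.

Let $g=h+\sqrt h$, and let $0=r_1<r_2<\cdots$ be integers chosen below. The
script keeps a deterministic credit $\sigma$, with $\sigma(0)=0$. At a step
$r\in(r_j,r_{j+1}]$ with $\sigma(r-1)<g(r)$, it uses $w_j$ and adds $\gamma_j$ to
the credit. At all other steps it pulls a best arm and leaves the credit
unchanged.

The increments of $g$ tend to zero. So we can choose the $r_j$ such that
$\sigma(r_2)\ge g(r_2)$ and, for $j\ge2$ and $r>r_j$,
\[
g(r)-g(r-1)\le\gamma_j,\qquad c_1+\dots+c_j\le\sqrt{h(r)} .
\]
By induction, $g(r)\le\sigma(r)\le g(r)+K$ for $r\ge r_2$. For $j\ge2$ and
$r\in(r_j,r_{j+1}]$, it follows that
\[
z(r)\ge\sigma(r)-\sum_{l\le j}D_l\ge h(r)-\sum_{l\ge1}(D_l-c_l)^+ .
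\]
The steps $r\le r_2$ are covered by (\ref{eq:ville}), so the script is $h$-safe.

A use of $w_j$ adds $\gamma_j$ to the credit and $\gamma_j/K_j$ to $N_C$. Since
$K_j\to K$, we obtain $N_C(t)\sim\sigma(t)/K\sim(\log t)/K$. Finally, an $h$-safe
script satisfies the hypothesis of Lemma~\ref{lem:W}. So
$W(t)\le(1+o(1))(\log t)/K$ for every finite $K\le K_C$.
\end{IEEEproof}

\begin{lemma}\label{lem:restart}
The script made of two restart procedures is $h$-safe and has
$N_C(t)\le(2e+o(1))W(t)$.
\end{lemma}
\begin{IEEEproof}
\emph{Cost.} Consider one procedure, and charge one unit for each run and for
each inferior pull. Given $U$, the runs of stage $j$ are independent trials
repeated until the first success. By Wald's identity, the stage has expected
charge at most $W(t_j)+1\le b_j+1$.

Let $j^*$ be the first $j$ with $b_j\ge W(t)$. Then $t_{j^*}\ge t$, so no later
stage starts within the first $t$ steps. Also $j^*\le1+\log W(t)$, and
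$\log(b_{j^*}/W(t))$ is uniform on $[0,1)$. Thus $\EE b_{j^*}=(e-1)W(t)$. The
expected charge in the first $t$ steps is therefore at most
\begin{equation}\label{eq:charge}
\EE\sum_{j\le j^*}(b_j+1)\le\frac e{e-1}\,\EE b_{j^*}+2+\log W(t)=(e+o(1))W(t).
\end{equation}
Two procedures cost at most twice as much.

\emph{Safety.} Consider one procedure and one $C'\in B(C)$. Let $Z$ be the log
likelihood ratio accumulated over all runs of this procedure. Put $\eta=0.01$,
$T=2^m$, and $\ell=\lceil T^{1-\eta}\rceil-1$. We claim that the following three
statements hold outside an event of probability $O(mT^{-\eta})$.
\begin{enumerate}
\item At most $T^\eta$ runs begin in the first $T$ steps.
\item $Z$ never falls below $-\eta\log T$.
\item For each of the first $\lfloor T^\eta\rfloor$ runs, let $\sigma$ be the
time $\ell$ steps after its start, whether or not the run is still going. Then
$Z(u)\ge Z(\sigma)-2\eta\log T$ for all $u\ge\sigma$.
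\end{enumerate}
The first follows from (\ref{eq:charge}), the bound $W(T)=O(m)$, and Markov's
inequality. The other two follow from (\ref{eq:ville}) and a union bound.

When the first statement holds, some run has made at least $T^{1-\eta}$ steps by
step $T$. That run has kept pace until $\ell$. Split $Z$ at the start of the run
and $\ell$ steps later. For large $m$ and all $u\ge T$, this gives
\[
Z(u)\ge-\eta\log T+\big(\tfrac23\log\ell-c\big)-2\eta\log T\ge0.6\log T .
\]

Let $A_m$ be the union of the exceptional events over both procedures and all
$C'\in B(C)$. After $r\in[2T,4T)$ steps of the script, each procedure has made at
least $T$ steps. So, for $m$ at least some constant $m_0$, the script has
$z(r)\ge1.2\log T\ge h(r)$ for these $r$ outside $A_m$. Hence
\[
\sup_r\big(h(r)-z(r)\big)\le h(2^{m_0+1})-\inf_rz(r)
+\sum_{m\ge m_0}h(2^{m+2})\,1_{A_m}.
\]
The right side is integrable, since $\PP(A_m)=O(m2^{-\eta m})$.
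\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
All scripts are $h$-safe, and the double sum in Lemma~\ref{lem:wrap} is bounded.
In the first case $N_C=0$. In the other two cases, Lemmas~\ref{lem:sched}
and~\ref{lem:restart} bound $N_C$ and $W$. This proves the three upper bounds,
each of which is $O(\log t)$. So the rule is uniformly good.
Theorem~\ref{thm:lower} then gives the equality in the second case and the
statements about competitiveness.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The true configuration is now $C_0=(0,1)$. Write $Z^l$ for the log likelihood
ratio against $(l,1)$. Only pulls of arm~1 affect it, and only their hits are
counted below. A hit at $x$ adds $v_l(x)$ to $Z^l$. A miss adds a number in
$[-2p(x),0]$, because $p(x)\le1/2$. The horizons of interest are
\[
t_{m,j}=\big\lceil\exp(s_{m,j}+\sqrt{s_{m,j}})\big\rceil .
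\]
All limits are taken as $m\to\infty$ with $J$ fixed. The levels grow doubly
exponentially, so $2^mm!$ is eventually smaller than any fixed positive power of
$s_{m-1,2}$.

\begin{lemma}\label{lem:rival}
For each $j\in\{2,\dots,J\}$, there is a uniformly good rule with
$\EE\Tinf(t_{m,j})\le(1+o(1))\,j\,m!$.
\end{lemma}
\begin{IEEEproof}
Write $T_m=t_{m,j}$ and $T_0=0$, and call the steps in $(T_{m-1},T_m]$ phase $m$.
Define a script for $C_0$ as follows. In phase $m$, it pulls arm~1 at $x_{m,j}$
until the first hit there. It does the same at each $x'_{m,l}$ with $2\le l<j$.
At all other steps it pulls arm~2. The expected number of inferior pulls in
phase $m$ is at most $j\,m!+2J$. Hence $N_{C_0}(T_m)\le(1+o(1))\,j\,m!$ and
$N_{C_0}(t)=O(\log t)$.

We show that this script is safe for the lower threshold
\[
h_0(r)=\big(\log(r+1)-5\sqrt{\log(r+1)}\big)^+ .
\]

\emph{Misses.} Let $\lambda_m$ be the sum of $2p(x)$ over the pulls of arm~1 in
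phase $m$. It is bounded by a sum of at most $J$ variables, each equal to $2p$
times a geometric variable of mean $1/p$. So $\sup_m\EE\lambda_m^2<\infty$, and
$\Lambda=\sum_m(\lambda_m-m^2)^+$ is integrable. Up to the end of phase $m$, the
misses lower each $Z^l$ by at most $m^3+\Lambda$.

\emph{Hits.} For $m\ge2$, call phase $m$ \emph{timely} if the hit at $x_{m,j}$
occurs by step $2T_{m-1}$ and, for each $2\le l<j$, the hit at $x'_{m,l}$ occurs
by step $\exp(s_{m,l}+3\sqrt{s_{m,l}})$. While the script waits for a hit at $x$,
each step produces one with probability $G(\{x\})p(x)$. For large $m$, the
probability that phase $m$ is not timely is therefore at most
\[
\exp\left(-\frac{T_{m-1}G(\{x_{m,j}\})}{j\,m!}\right)
+\sum_{2\le l<j}\exp\left(-\tfrac14e^{\sqrt{s_{m,l}}}\right)
=O\big(e^{-s_{m-1,2}}\big).
\]
Since $\log(T_{m+1}+1)$ is at most a fixed power of $s_{m-1,2}$,
\begin{equation}\label{eq:timely}
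\sum_{m\ge2}\PP(\text{phase $m$ is not timely})\,\log(T_{m+1}+1)<\infty .
\end{equation}

Let $m$ be large, let $r$ lie in phase $m$, and suppose that phases $m-1$ and $m$
are timely. Let $g$ be the total contribution of hits to $Z^l(r)$. There are
three possibilities.
\begin{itemize}
\item If $r\le2T_{m-1}$, then $g\ge s_{m-1,j}$. This comes from $x_{m-1,j}$ when
$l\ge j$, and from $x'_{m-1,l}$ when $l<j$.
\item If $r>2T_{m-1}$ and $l\ge j$, then $g\ge s_{m,j}$.
\item If $r>2T_{m-1}$ and $l<j$, then $g\ge s_{m,l}$. Moreover
$g\ge s_{m,J}\ge s_{m,j}$ once $\log r\ge s_{m,l}+3\sqrt{s_{m,l}}$.
\end{itemize}
In each of them $\log r\le g+3\sqrt g$, and hence $g\ge\log r-3\sqrt{\log r}$.
Since $m^3\le\sqrt{\log r}$, we obtain $z(r)\ge h_0(r)-\Lambda$. If one of the two
phases is not timely, we use instead
$h_0(r)-z(r)\le\log(T_m+1)-\inf_uz(u)$. By (\ref{eq:ville}) and
(\ref{eq:timely}), the script is $h_0$-safe.

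Now run Algorithm~\ref{alg} with this script and the threshold $h_0$ for $C_0$.
Keep the scripts and the threshold $h$ of Section~\ref{sec:general} for all other
configurations. Under $C_0$, the double sum in Lemma~\ref{lem:wrap} is bounded,
which gives the stated estimate. Under any other configuration, it is
$O\big(\sum_{r<t}e^{-h_0(r)}\big)=t^{o(1)}$. So the rule is uniformly good.
\end{IEEEproof}

From now on, fix an $R$-competitive rule. Comparing it with the rules of
Theorem~\ref{thm:main} and Lemma~\ref{lem:rival} gives
\begin{equation}\label{eq:budget}
\EE_{C}\Tinf(t)=O(\log t)\quad\text{for all }C,\qquad
\EE\Tinf(t_{m,j})\le(R+o(1))\,j\,m!\quad\text{for all }j .
\end{equation}

\begin{lemma}\label{lem:two}
For each $j$, with probability tending to one, the rule obtains a total of at
least two hits at $x_{m,j},\dots,x_{m,J}$ by time $t_{m,j}$.
\end{lemma}
\begin{IEEEproof}
Write $s=s_{m,j}$ and $t=t_{m,j}$. Apply Lemma~\ref{lem:com} with $a=\sqrt s/2$,
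using the first part of (\ref{eq:budget}). It shows that
$Z^j(t)>s+\sqrt s/2$ with probability tending to one. Misses do not increase
$Z^j$. The hits not named in the lemma are of three kinds.
\begin{itemize}
\item Hits at $x'_{m',j}$ with $m'\ge m$. These values have total mass
$O(e^{-s-2\sqrt s})$. With probability tending to one, none of them appears by
time $t$.
\item Hits at common values $x_{m',q}$ with $m'>m$. Their expected number is at
most $\EE\Tinf(t)/(m+1)!$, which tends to zero by (\ref{eq:budget}).
\item All remaining hits. Each adds at most $J+s^{1/4}$ to $Z^j$, because the
level preceding $s$ is $s^{1/4}$. Their expected total contribution is
$O(m!\,s^{1/4})=o(\sqrt s)$.
\end{itemize}
So, with probability tending to one, the hits named in the lemma contribute more
than $s+\sqrt s/4$. Each of them contributes exactly $s+j$. For large $m$, there
must be at least two.
\end{IEEEproof}

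\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
For $2\le u,q\le J$, let $a_{u,q}$ be the expected number of hits at $x_{m,q}$
during $(t_{m,u-1},t_{m,u}]$, where $t_{m,1}:=0$. The expected number of pulls of
arm~1 at $x_{m,q}$ in that interval is $q\,m!\,a_{u,q}$. By (\ref{eq:budget}) and
Lemma~\ref{lem:two}, for each $j$,
\[
\sum_{u\le j}\sum_qq\,a_{u,q}\le Rj+o(1),\qquad
\sum_{u\le j}\sum_{q\ge j}a_{u,q}\ge2-o(1).
\]

Let $\omega_j=1/(j(j-1))$ for $2\le j<J$, and let $\omega_J=1/(J-1)$. Then
$\sum_{j\ge u}\omega_j=1/(u-1)$ and $\sum_jj\,\omega_j=H_{J-1}+1$. Since
$y\ge e\log y$ for all $y>0$, we have, for $u\le q$,
\[
\frac q{u-1}\ge e\log\frac q{u-1}\ge e\sum_{j=u}^q\frac1j .
\]
Summing the first family of inequalities with the weights $\omega_j$, and then
using the second family, we obtain
\[
R\,(H_{J-1}+1)+o(1)\ \ge\ \sum_{u,q}\frac q{u-1}\,a_{u,q}
\ \ge\ e\sum_{j=2}^J\frac1j\sum_{u\le j}\sum_{q\ge j}a_{u,q}
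\ \ge\ 2e\,(H_J-1)-o(1).
\]
Letting $m\to\infty$ gives the bound on $R$. This bound tends to $2e$ as
$J\to\infty$, which proves the second statement.
\end{IEEEproof}

\end{document}
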